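# Superdiffusivity of the Critical One-Dimensional Contact Process and the Cost of Computing Its Quasi-Stationary Distribution

Claude

*Autonomous unpublished manuscript*

**Keywords:** Quasi-stationary distribution, stochastic approximation, contact process, dynamic exponent, superdiffusivity.

## Abstract

The standard test case for quasi-stationary simulation is the critical nearest-neighbor contact process in one dimension. The cost of an iteration is governed by the dynamic exponent $z$. Numerically $z\approx1.58$, while the known rigorous bound is $z\le5/2$. Starting from the box-crossing property of Duminil-Copin, Tassion and Teixeira, we prove that $z<2$. That is, for some non-explicit $\varepsilon>0$, the critical process conditioned to survive until time $t$ spreads to distance $t^{1/2+\varepsilon}$. Just above criticality, the diffusivity of the edge diverges at least polynomially and the edge speed is at least of order $(\lambda-\lambda_c)^{1-\varepsilon}$. For the critical process on a path or a cycle with $L$ sites, the quasi-stationary lifetime and the conditional mixing time are $O(L^{2-\varepsilon})$. For this process, the algorithm that restarts from its own occupation measure, begun from full occupancy, estimates any bounded observable at a polynomial rate that does not depend on $L$.

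2020 Mathematics Subject Classification: Primary 60K35; Secondary 60J22, 82C27

## 1. Introduction

A quasi-stationary distribution can be estimated by running a Markov chain until absorption, restarting it from its own occupation measure, and repeating. This procedure goes back to [1]. It was proposed independently in [7] as a way to study interacting particle systems near a phase transition, and it was tested there on the one-dimensional contact process.

Blanchet, Glynn and Zheng [5] analyzed the procedure as a stochastic approximation algorithm; see also [3]. Their work identifies two quantities that determine its cost. The quasi-stationary lifetime gives the length of an iteration, and the spectral gap multiplied by this lifetime controls the rate of convergence. We study both quantities, as functions of the system size $L$, for the critical contact process in one dimension.

The lifetime is expected to grow like $L^z$. The same exponent should describe the width $t^{1/z}$ of a critical cluster that has survived for time $t$. Series expansions give $z\approx1.58$ [13], so the critical process should spread faster than a random walk. Durrett, Schonmann and Tanaka [10] placed the lifetime between $L$ and $L^4$. Building on [11], Duminil-Copin, Tassion and Teixeira [8] proved that the width lies between $t^{2/5}$ and $t^{1-\varepsilon}$, up to constants. This corresponds to $1<z\le5/2$, and we know of no better bounds.

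Our contributions, all for the nearest-neighbor process in one dimension, are as follows:

- The critical width is at least of order $t^{1/2+\varepsilon}$, so the process is superdiffusive (Theorem 3.1).
- The edge of the supercritical process, which is diffusive by [12], has a diffusivity that diverges at least polynomially as $\lambda\downarrow\lambda_c$. Its speed is at least of order $(\lambda-\lambda_c)^{1-\varepsilon}$, which improves the linear bound of [9] (Theorem 3.1).
- At criticality, on a path or a cycle, the lifetime is $O(L^{2-\varepsilon})$. The conditioned process mixes within a bounded number of lifetimes (Theorem 3.2).
- In the same setting, the algorithm without averaging, begun from full occupancy, reaches a given accuracy after a number of iterations that does not depend on $L$ (Theorem 4.1).

Our starting point is an inequality of Durrett [9]: infecting the site next to the right edge raises the expected future position of the edge by at least one. The main step is to show that at criticality this gain grows like a power of time. Gaining a fixed factor at each scale is a familiar way to obtain strict inequalities between exponents; see [14]. We also condition on a cluster in the manner of [4]. The one substantial external input is the box-crossing property of [8].

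The paper is organized as follows. Section 2 reviews the background. Section 3 states the results on the contact process and sketches the main argument. Section 4 treats the algorithm. Sections 5 to 7 contain the proofs.

## 2. The Contact Process: Basic Notions

### 2.1. Graphical Representation

Each site of $\mathbb Z$ carries a Poisson process of recovery marks with rate 1. Each ordered pair of neighbors carries a Poisson process of arrows with rate $\lambda$. All these processes are independent. An *open path* is a right-continuous trajectory that moves forward in time, jumps only along arrows, and meets no recovery mark. We write $\to$ for connection by an open path, and we identify $A\subset\mathbb Z$ with $A\times\{0\}$. Set
$$\xi_t^A=\{y:A\to(y,t)\},\qquad r_t=\max\xi_t^{(-\infty,0]}.$$

Let $\lambda_c$ be the critical rate. The edge speed $\alpha(\lambda)=\lim_t E_\lambda r_t/t$ exists and $\alpha(\lambda_c)=0$; see Chapter VI of [16]. We use three standard facts.

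- *Harris' inequality.* Call a function increasing if it does not decrease when arrows are added or recovery marks are removed. Bounded increasing functions are positively correlated.
- *Symmetry.* The law of the marks is invariant under translations, under spatial reflection, and under reversal of time together with all arrows.
- *Planarity.* Two open paths cannot exchange their left-right order without meeting.

For integers $a<b$, the box $[a,b]\times[s,t]$ has width $b-a$ and height $t-s$. A *vertical crossing* is an open path in the box from its bottom to its top. A *left-right crossing* is an open path in the box from its left side to its right side, and right-left crossings are defined likewise. Let $V(w,n)$ and $H(w,n)$ be the probabilities of a vertical and of a left-right crossing of a box of width $w$ and height $n$.

**Theorem 2.1** (Box-crossing property, [8]). *Let $\lambda=\lambda_c$. There are $c_0>0$, $n_0\ge1$ and positive integers $(w_n)_{n\ge n_0}$ such that*
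$$H(3w_n,n)\ge c_0,\quad V(w_n,3n)\ge c_0,\quad H(w_n,3n)\le1-c_0,\quad V(3w_n,n)\le1-c_0. \tag{1}$$

The proof in [8] is written for oriented percolation, and its extension to the graphical representation of the contact process is stated there. The number $w_n$ is the critical width at time $n$.

### 2.2. The Quasi-stationary Distribution

Let $\Lambda$ be a path or a cycle with $L\ge3$ sites. The contact process on $\Lambda$ is absorbed at $\emptyset$ at a time $\tau$. Let $P_t$ be its substochastic semigroup on nonempty sets. By the Perron–Frobenius theorem there are $\theta>0$, a probability vector $\nu$ and a positive function $h$ with
$$\nu P_t=e^{-\theta t}\nu,\qquad P_th=e^{-\theta t}h,\qquad h(\Lambda)=1.$$
Here $\nu$ is the quasi-stationary distribution, and $1/\theta=E_\nu\tau$ is the *lifetime*. The function $h$ is proportional to $A\mapsto\lim_te^{\theta t}P_A(\tau>t)$. It is therefore increasing, and $h\le1$. We set $h(\emptyset)=0$.

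Throughout, $c$ and $C$ denote positive constants that may change from line to line. They never depend on $L$, on time, or on $\lambda\in[\lambda_c,\lambda_c+1]$.

## 3. Superdiffusivity and Quasi-stationary Time Scales

Our main result is the following.

**Theorem 3.1.** *There are $\varepsilon,c>0$ such that the nearest-neighbor contact process on $\mathbb Z$ has the following properties.*

*i) At $\lambda=\lambda_c$, for $t\ge1$ and $n\ge n_0$,*
$$\operatorname{Var}(r_t)\ge c\,t^{1+2\varepsilon},\qquad w_n\ge c\,n^{1/2+\varepsilon}.$$

*ii) At $\lambda=\lambda_c$, as $t\to\infty$,*
$$P\big(\xi^{\{0\}}\text{ reaches distance }t^{1/2+\varepsilon}\text{ from }0\text{ by time }t\ \big|\ \xi_t^{\{0\}}\ne\emptyset\big)\to1.$$

*iii) For $\lambda_c<\lambda\le\lambda_c+1$,*
$$\liminf_{t\to\infty}\frac{\operatorname{Var}(r_t)}t\ge c\,(\lambda-\lambda_c)^{-\varepsilon},\qquad\alpha(\lambda)\ge c\,(\lambda-\lambda_c)^{1-\varepsilon}.$$

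*Sketch of Proof of Theorem 3.1:* The full proof is in Section 5. Let $\iota(s,u)$ be the expected increase of $r_{s+u}$ caused by infecting the site $r_s+1$ at time $s$. Such infections occur at rate $\lambda$, so $\operatorname{Var}(r_t)$ is at least of order $t\iota^2$.

The gain is exactly one when all the sites behind the edge are infected. At criticality, however, the configuration behind the edge has a vacant interval at a positive fraction of all scales. We show that these intervals multiply the gain by a fixed factor each. There are of order $\log t$ scales, so $\iota$ is at least a power of $t$. □

**Theorem 3.2.** *There are $\varepsilon,c,C>0$ such that, for $\lambda=\lambda_c$ and every path or cycle $\Lambda$ with $L\ge3$ sites,*
$$1/\theta\le E_\Lambda\tau\le C/\theta,\qquad1/\theta\le CL^{2-\varepsilon},$$
*and, for all $t\ge0$,*
$$\max_{A\ne\emptyset}\big\|P_A(\xi_t\in\cdot\mid\tau>t)-\nu\big\|_{TV}\le Ce^{-c\theta t}.$$
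*Moreover, every non-principal eigenvalue $-\theta'$ of the generator of $P_t$ satisfies $\operatorname{Re}\theta'\ge(1+c)\theta$.*

## 4. Consequences for the Algorithm

We consider the continuous-time form of the algorithm in [5]. A *tour* is a run of the contact process on $\Lambda$ until absorption. Tour 0 starts from full occupancy. Let $\mu_n$ be the normalized total occupation measure of tours $0,\dots,n$. Tour $n+1$ starts from a configuration drawn from $\mu_n$.

**Theorem 4.1.** *Let $\lambda=\lambda_c$. There is $\rho>0$, and for each $\eta>0$ there is $C_\eta<\infty$, such that for every path or cycle with $L\ge3$ sites and every function $f$ with $|f|\le1$,*
$$P\big(|\mu_n(f)-\nu(f)|\le C_\eta n^{-\rho}\text{ for all }n\ge1\big)\ge1-\eta.$$
*Each tour has expected duration at most $CL^{2-\varepsilon}$ and makes at most $CL^{3-\varepsilon}$ transitions on average.*

We have the following remarks:

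- At a fixed confidence level, accuracy $\delta$ costs $O(L^{3-\varepsilon}\delta^{-1/\rho})$ transitions on average, although there are $2^L-1$ states. No parameter has to be tuned.
- The exponents $\varepsilon$ and $\rho$ come from the constant $c_0$ and are not explicit. We do not prove that $z$ exists as a limit.
- The Central Limit Theorem of [5] for the algorithm without averaging requires $\operatorname{Re}(\theta/\theta')<1/2$. Theorem 3.2 bounds this quantity away from 1, uniformly in $L$. It does not decide whether the quantity is below $1/2$.

## 5. Proof of Theorem 3.1

### 5.1. Auxiliary Results

This subsection collects consequences of (1). The arguments are of the kind used in [8], and we include them for completeness. We begin with a consequence of planarity.

**(S)** *If a box has both a left-right and a right-left crossing, then the start of any vertical crossing is connected within the box to the end of any other.*

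Indeed, if the two vertical crossings do not meet, then one of the horizontal crossings meets the first and later the second.

Fix a pair $(n,w)$, and divide a box of width $kw$ and height $n$ into $k$ columns of width $w$. We call the box *blocked* if it has no vertical crossing and no column is crossed horizontally in either direction. This is a decreasing event, determined by the marks in the box.

Suppose that $[pw,qw]\times[0,n]$ is blocked. Then an open path in the time interval $[0,n]$ that visits $[(p+1)w,(q-1)w]$ stays in $(pw,qw)$. In particular, it cannot last from time $0$ to time $n$.

**Lemma 5.1.** *Suppose that, at some rate $\lambda$, the four inequalities (1) hold for a pair $(n,w)$ with a constant $\kappa$ in place of $c_0$. Then, for every integer $k\ge1$:*

*i) $V(w,kn)\ge\kappa^{3k}$ and $H(kw,kn)\ge\kappa^{2k}$;*

*ii) $V(3w,kn)\le(1-\kappa)^k$ and $H(2kw,3n)\le(1-\kappa)^k$;*

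*iii) a box of width $kw$ and height $n$ is blocked with probability at least $\kappa^{3k}$.*

*Proof of Lemma 5.1:* Let $i$ range over $0\le i<k$. For the first bound in i), require vertical crossings of $[0,w]\times[in,(i+2)n]$ and both horizontal crossings of $[0,w]\times[in,(i+1)n]$. These join up by (S).

For the second bound, require left-right crossings of $[2iw,(2i+3)w]\times[in,(i+1)n]$ and vertical crossings of $[(2i+2)w,(2i+3)w]\times[in,(i+2)n]$. These join up by planarity. Harris' inequality gives both bounds.

Part ii) follows from independence in disjoint boxes.

For iii), a path in $[0,kw]$ that crosses no column stays in some interval $[iw,(i+3)w]$. So it suffices to forbid $2k$ horizontal crossings and $k$ vertical ones, and Harris' inequality applies again. □

**Lemma 5.2.** *Let $\lambda=\lambda_c$. Then $Er_n^2\le Cw_n^2$. There are an integer $M\ge2$ and $\gamma<1$ such that, with $n_j=M^jn_0$ and $W_j=w_{n_j}$,*
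$$W_{j+1}\ge3W_j,\qquad W_{j+i}\le C(\gamma M)^iW_j\qquad(i,j\ge0). \tag{2}$$
*Moreover, for every integer $K\ge1$ there are $c(K)>0$ and $j(K)$ such that*
$$H(KW_j,n_j)\ge c(K)\qquad\text{for }j\ge j(K). \tag{3}$$

*Proof of Lemma 5.2:* Write $w=w_n$. Lemma 5.1 ii) gives $P(r_n\ge2kw)\le(1-c_0)^k$. The box $[-2kw,0]\times[0,n]$ contains $k$ disjoint boxes of width $w$, so also $P(r_n<-2kw)\le(1-c_0)^k$. Hence $Er_n^2\le Cw^2$.

Consider boxes over the time interval $[0,n]$. If $[-w,0]$ and $[w,2w]$ are crossed vertically and $[-w,2w]$ is crossed from left to right, then $r_n\ge w$. If $[-2w,w]$ is blocked, then $r_n<-w$. Thus $e_n:=Er_n^+$ and $Er_n^-$ are both comparable to $w_n$. In particular, $(Er_n)^+\le(1-c)e_n$.

Refilling the half-line behind the edge at the times $n,2n,\dots$ shows that $r_{Mn}$ is dominated by a sum of $M$ independent copies of $r_n$. Therefore
$$e_{Mn}\le M(1-c)e_n+C\sqrt M\,e_n\le\gamma Me_n$$
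with $\gamma=1-c/2$, if $M$ is large. Iteration gives the second bound in (2). For large $M$ we also have
$$V(3w_n,Mn)\le(1-c_0)^M<c_0\le V(w_{Mn},Mn),$$
which gives the first.

Finally, choose $i$ with $CK\gamma^i\le1$. For $j\ge i$ we then have $KW_j\le M^iW_{j-i}$. Lemma 5.1 i), applied at scale $n_{j-i}$, gives (3) with $c(K)=c_0^{2M^i}$. □

**Lemma 5.3.** *There is $c_1>0$ with the following property. If $T\ge1$ and $\lambda_c\le\lambda\le\lambda_c+T^{-2}$, then (1) holds at rate $\lambda$, with constant $c_1$, for every pair $(n_j,W_j)$ with $n_j\le T$. The bound (3) also holds at rate $\lambda$.*

*Proof of Lemma 5.3:* Obtain the marks at rate $\lambda$ by adding independent arrows to the critical marks. Lower bounds on crossing probabilities are preserved. By (2) we have $W_j\le Cn_j$, so each box in (1) has area at most $CT^2$. With probability at least $e^{-C}$ it receives no new arrow. This gives the upper bounds. □

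### 5.2. The Influence of an Infection at the Edge

Fix $u>0$ and put $Y_y=[y,\infty)\times\{u\}$. For $A\subset(-\infty,0]$ define
$$I_u(A)=\sum_{y\in\mathbb Z}P\big((1,0)\to Y_y,\ A\not\to Y_y\big).$$
This is the expected displacement of the edge at time $u$ caused by adding the site 1 to $A$. By the Markov property,
$$\iota(s,u)=E\,I_u\big(\xi_s^{(-\infty,0]}-r_s\big).$$

Let $l_y=\min\{x:(x,0)\to Y_y\}$. The function $I_u$ is decreasing in $A$, and
$$I_u((-\infty,0])=\sum_yP(l_y=1)=\sum_yP(l_0=1-y)=1. \tag{4}$$
Hence $\iota\ge1$, which is Durrett's inequality.

**Lemma 5.4.** *Let $J_\lambda(t)=\int_0^t\iota(s,t-s)\,ds$, computed at rate $\lambda\ge\lambda_c$. Then*
$$\operatorname{Var}_\lambda(r_t)\ge\frac\lambda tJ_\lambda(t)^2,\qquad E_\lambda r_t-E_{\lambda_c}r_t\ge\int_{\lambda_c}^\lambda J_{\lambda'}(t)\,d\lambda'.$$

*Proof of Lemma 5.4:* Let $N_t$ count the times $s\le t$ at which there is an arrow from $r_{s-}$ to $r_{s-}+1$. Since $r_{s-}$ is predictable, $N_t$ is Poisson with mean $\lambda t$. The Mecke formula [15] gives
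$$E(r_tN_t)=\lambda\int_0^t\big(Er_t+\iota(s,t-s)\big)\,ds.$$
So $\operatorname{Cov}(r_t,N_t)=\lambda J_\lambda(t)$, and the Cauchy–Schwarz inequality gives the first bound.

Let $\Delta_{e,s}\ge0$ be the increase of $r_t$ caused by adding an arrow along the ordered pair $e$ at time $s$. Raise $\lambda$ by $\delta$, and fix a finite set $D$ of ordered pairs. By considering the event that exactly one new arrow falls in $D\times[0,t]$, we get
$$E_{\lambda+\delta}r_t-E_\lambda r_t\ge\delta e^{-\delta|D|t}\int_0^t\sum_{e\in D}E_\lambda\Delta_{e,s}\,ds.$$
Divide by $\delta$, let $\delta\downarrow0$, and then let $D$ exhaust all pairs. Keeping only $e=(r_s,r_s+1)$ shows that the lower right derivative of $\lambda\mapsto E_\lambda r_t$ is at least $J_\lambda(t)$. This function is nondecreasing, so the second bound follows. □

Together with (4), the lemma already gives $\operatorname{Var}(r_t)\ge\lambda t$. The strict improvement comes from the next result.

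**Proposition 5.1.** *There are $a,c>0$ such that $\iota(s,u)\ge cT^a$ whenever $T\ge1$, $\lambda_c\le\lambda\le\lambda_c+T^{-2}$ and $s,u\ge2T$.*

Sections 5.3 and 5.4 are devoted to the proof. In them, $T$, $\lambda$, $s$ and $u$ are as in the proposition. Since $\iota\ge1$, we may assume that $T$ is large.

### 5.3. Vacant Intervals Behind the Edge

Let $K\ge3$ be an integer, to be fixed in Lemma 5.5. Let $i$ be the least integer with $3^i>K+6$. Then $M^i\le K^{C_1}$, where $C_1$ does not depend on $K$. With $j_0=j(2K+5)$, set
$$t_k=n_{j_0+ik},\qquad\ell_k=W_{j_0+ik},\qquad1\le k\le m,$$
where $m$ is the largest index with $t_m\le T$. By (2),
$$\ell_{k+1}>(K+6)\ell_k,\qquad\ell_m\le C(K)K^{C_1m},\qquad m\ge c(K)\log T-C(K). \tag{5}$$

We say that scale $k$ is *calm at* $(x,s)$ if the box
$$[x-K\ell_k,\,x-\ell_k]\times[s-2t_k,\,s]$$
has no left-right crossing. Let $\mathcal R_s\subset\{1,\dots,m\}$ be the set of scales that are calm at the edge $(r_s,s)$.

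**Lemma 5.5.** *The integer $K$ can be chosen so that $P(|\mathcal R_s|\ge3m/4)\ge1/2$ for all large $T$ and all $s\ge2T$.*

*Proof of Lemma 5.5:* Call $x$ *bad* if more than $m/4$ scales fail to be calm at $(x,s)$. For a fixed $x$, the $m$ boxes are disjoint. By Lemmas 5.1 and 5.3, each is crossed with probability at most $(1-c_1)^{K/4}$. So $x$ is bad with probability
$$q\le2^m(1-c_1)^{Km/16}.$$
Fix $K$ with $2(1-c_1)^{K/16}K^{4C_1}\le1/2$, and write $\ell=\ell_m$. By (5), $\ell^4q\to0$ as $T\to\infty$.

It remains to pass from a fixed site to the edge. Condition on the marks up to time $s-2t_m$, and let $x_1>x_2>\cdots$ be the sites infected at that time.

Since $V(\ell,3t_m)\ge c_1$, a union bound shows the following. With probability at least $c_1/(\ell+1)$, a given $x_j$ starts an open path that lasts until time $s$ and stays within distance $\ell$ of $x_j$. These events are independent for sites more than $2\ell$ apart. Put
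$$N=\lceil3(\ell+1)/c_1\rceil(2\ell+1).$$
With probability at least $1-e^{-3}>7/8$, one of $x_1,\dots,x_N$ has a descendant at time $s$. In that case, by planarity, $r_s$ itself is a descendant of one of these $N$ sites.

By Lemma 5.1 ii), the probability that one of them has a descendant at distance $2\ell^2$ or more is at most $2N(1-c_1)^\ell$. This is below $1/8$ for large $T$.

Thus, with probability at least $3/4$, the edge $r_s$ lies in a set of at most $4\ell^2N\le C\ell^4$ sites that is determined by the conditioning. Whether a site is bad is independent of the conditioning. Hence
$$P(r_s\text{ is bad})\le1/4+C\ell^4q\le1/2$$
for large $T$. □

From now on $K$ is fixed, and constants may depend on it. Define the disjoint intervals
$$G_k=[-(K+5)\ell_k,\,-(K+2)\ell_k]$$
and the boxes
$$B_k=[-(K+6)\ell_k,\,-(K+1)\ell_k]\times[-t_k,0].$$
Let $\mathcal G_s$ be the set of $k\in\mathcal R_s$ for which $B_k+(r_s,s)$ is blocked, with respect to the pair $(t_k,\ell_k)$.

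**Lemma 5.6.** *For $k\in\mathcal G_s$, the set $\xi_s^{(-\infty,0]}-r_s$ does not meet $G_k$. Given $\mathcal R_s$, the elements of $\mathcal R_s$ belong to $\mathcal G_s$ independently, each with probability at least $p:=c_1^{15}$.*

*Proof of Lemma 5.6:* The first claim follows from the property of blocked boxes noted in Section 5.1.

For the second, fix a site $x$ and a set of scales $\mathcal S$. Let $F$ be the event that $\mathcal S$ is the set of scales that are calm at $(x,s)$. By (5), $F$ does not depend on the marks in any of the boxes $B_k+(x,s)$.

On $F$, an open path ending in $[x,\infty)\times\{s\}$ cannot visit $B_k+(x,s)$ for any $k\in\mathcal S$. If it did, it would afterwards make the crossing that calmness forbids. So on $F$ we can decide whether $r_s=x$ by using only paths that avoid these boxes.

Consequently, the event $\{r_s=x,\ \mathcal R_s=\mathcal S\}$ is independent of the marks in the disjoint boxes $B_k+(x,s)$, $k\in\mathcal S$. Apply Lemma 5.1 iii) to these boxes and sum over $x$. □

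### 5.4. The Gain from Vacant Intervals

Call a path $\pi$ that starts at $(1,0)$ *$k$-confined* if $\pi(t)\le K\ell_k$ for all $t\le2t_k$. The next lemma says that filling a vacant interval $G_k$ removes a fixed fraction of the influence carried by $k$-confined paths.

**Lemma 5.7.** *There is $b>0$ with the following property. Let $k\le m$, let $S\subset(-\infty,0]\setminus G_k$, and let $Y=Y_y$ for some $y$. Let $\psi$ be a nonnegative measurable function of paths that takes finitely many values. Let $U$ be the maximum of $\psi$ over the $k$-confined open paths from $(1,0)$ to $Y$, with $U=0$ if there is none. Then*
$$E\big[U;\ S\not\to Y,\ G_k\to Y\big]\ge b\,E\big[U;\ S\not\to Y\big].$$

*Proof of Lemma 5.7:* Write $\ell=\ell_k$ and $n=t_k$. Consider the corridor formed by the two boxes
$$D_1=[-(K+4)\ell,-(K+3)\ell]\times[0,2n],\qquad D_2=[-(K+4)\ell,(K+1)\ell]\times[n,2n].$$

Let $\mathcal O$ be the increasing event that $D_1$ has a vertical crossing and $D_2$ has a left-right crossing. On $\mathcal O$, an open path in the corridor leads from $G_k\times\{0\}$ to the site $(K+1)\ell$ by time $2n$. By planarity, it meets every $k$-confined open path from $(1,0)$ to $Y$.

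Let $\mathcal N$ be the decreasing event that both of the following hold:

- the box $[-(K+3)\ell,\ell]\times[0,n]$ is blocked;
- the box $[-(K+5)\ell,-(K+4)\ell]\times[0,2n]$ has no left-right crossing.

On $\mathcal N$, the descendants of the part of $S$ to the right of $G_k$ stay to the right of $D_1$ and are extinct at time $n$. The descendants of the part to the left of $G_k$ stay to the left of the corridor until time $2n$. So the space-time cluster of $S$ avoids the corridor.

By (3), Lemmas 5.1 and 5.3, and Harris' inequality, $P(\mathcal N)P(\mathcal O)\ge b$ for a constant $b>0$.

We now decouple the two events. Regard each arrow as located at its tail. Let $\omega$ and $\omega'$ be independent families of marks, and let
$$\mathcal C=\{(x,t):x\in\xi_t^S(\omega)\}.$$
Define $\omega''$ by using the marks of $\omega$ at the points $(x,t)$ with $x\in\xi_{t-}^S(\omega)$, and the marks of $\omega'$ elsewhere. This choice is predictable, so $\omega''$ has the same law as $\omega$. The cluster of $S$ in $\omega''$ is $\mathcal C$. A path that avoids $\mathcal C$ is open in $\omega''$ if and only if it is open in $\omega'$.

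If $S\not\to Y$, then every open path ending in $Y$ avoids the cluster of $S$. Hence $U\mathbf 1\{S\not\to Y\}$, evaluated at $\omega''$, equals
$$\Phi(\omega,\omega')=\mathbf 1\{\mathcal C\cap Y=\emptyset\}\max_\pi\psi(\pi).$$
Here the maximum is over the $k$-confined paths from $(1,0)$ to $Y$ that are open in $\omega'$ and avoid $\mathcal C$.

The function $\Phi$ is decreasing in $\omega$ and increasing in $\omega'$. Applying Harris' inequality in each variable gives
$$E\big[\Phi(\omega,\omega')\,\mathbf 1_{\mathcal N}(\omega)\,\mathbf 1_{\mathcal O}(\omega')\big]\ge b\,E\Phi.$$
Suppose that $\omega\in\mathcal N$, $\omega'\in\mathcal O$ and $\Phi>0$. The corridor path avoids $\mathcal C$, so it is open in $\omega''$. It meets a $k$-confined $\omega''$-open path to $Y$. Therefore $G_k\to Y$ in $\omega''$, and the lemma follows. □

**Lemma 5.8.** *Let $A\subset(-\infty,0]$ and $\mathcal G\subset\{1,\dots,m\}$ be deterministic, with $A\cap G_k=\emptyset$ for all $k\in\mathcal G$. Then*
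$$I_u(A)\ge E\big[(1+b)^{|\mathcal G\cap\mathcal R_u|}\big].$$

*Proof of Lemma 5.8:* Write $\mathcal G=\{k_1,\dots,k_g\}$. We fill the intervals one at a time, and compensate by rewarding confined paths. For $0\le j\le g$, set
$$S_j=A\cup G_{k_1}\cup\dots\cup G_{k_j},\qquad\psi_j(\pi)=(1+b)^{\#\{j'\le j\,:\ \pi\text{ is }k_{j'}\text{-confined}\}}.$$
Fix $y$. Let $U_j$ be the maximum of $\psi_j$ over all open paths from $(1,0)$ to $Y_y$, with $U_j=0$ if there is none. Put
$$Z_j=E[U_j;\ S_j\not\to Y_y].$$

We claim that $Z_j\le Z_{j-1}$. Let $U$ be the maximum of $\psi_{j-1}$ over those open paths from $(1,0)$ to $Y_y$ that are $k_j$-confined. Then $U\le U_{j-1}$ and $U_j\le U_{j-1}+bU$. Therefore
$$Z_j\le Z_{j-1}-E\big[U;\ S_{j-1}\not\to Y_y,\ G_{k_j}\to Y_y\big]+b\,E\big[U;\ S_{j-1}\not\to Y_y\big].$$
Lemma 5.7, with $S=S_{j-1}$, proves the claim.

Let $\mathcal R^+(x)$ be the set of $k\le m$ for which $[x+\ell_k,x+K\ell_k]\times[0,2t_k]$ has no left-right crossing. If $k\in\mathcal R^+(1)$, then every open path from $(1,0)$ is $k$-confined. Since $S_g\subset(-\infty,0]$, we obtain
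$$P\big((1,0)\to Y_y,\ A\not\to Y_y\big)=Z_0\ge Z_g\ge E\big[(1+b)^{|\mathcal G\cap\mathcal R^+(1)|};\ l_y=1\big].$$
Sum over $y$ and translate as in (4). This gives
$$I_u(A)\ge E\big[(1+b)^{|\mathcal G\cap\mathcal R^+(l_0)|}\big].$$

Finally, apply the map $(x,t)\mapsto(-x,u-t)$ and reverse all arrows. This preserves the law of the marks, turns $-l_0$ into $r_u$, and takes left-right crossings to left-right crossings. So $\mathcal R^+(l_0)$ has the same law as $\mathcal R_u$. □

*Proof of Proposition 5.1:* Let $\mathcal R'$ have the law of $\mathcal R_u$ and be independent of the marks. Condition on the marks up to time $s$, and apply Lemma 5.8 with $A=\xi_s^{(-\infty,0]}-r_s$ and $\mathcal G=\mathcal G_s$. By Lemma 5.6,
$$\iota(s,u)\ge E\big[(1+b)^{|\mathcal G_s\cap\mathcal R'|}\big]\ge E\big[(1+pb)^{|\mathcal R_s\cap\mathcal R'|}\big].$$
By Lemma 5.5, with probability at least $1/4$ both $\mathcal R_s$ and $\mathcal R'$ have at least $3m/4$ elements. Their intersection then has at least $m/2$ elements. Hence
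$$\iota(s,u)\ge\tfrac14(1+pb)^{m/2},$$
which is at least $cT^a$ by (5). □

### 5.5. Final Argument

Let $t\ge1$ and put $T=\min\{t/6,(\lambda-\lambda_c)^{-1/2}\}$. If $T\ge1$, apply Proposition 5.1 for $s\in[t/3,2t/3]$. Otherwise use $\iota\ge1$. In both cases,
$$J_\lambda(t)\ge c\,t\,\min\{t,(\lambda-\lambda_c)^{-1/2}\}^a. \tag{6}$$

At $\lambda_c$, Lemma 5.4 now gives $\operatorname{Var}(r_t)\ge ct^{1+2a}$. Lemma 5.2 then gives $w_n\ge cn^{1/2+a}$. This proves i).

For iii), insert (6) in both bounds of Lemma 5.4, divide by $t$, and let $t\to\infty$. Since $\alpha(\lambda_c)=0$, both claims hold for any $\varepsilon\le a/2$.

For ii), choose $\delta>0$ with $(1-\delta)(1/2+a)>1/2+a/2$. Let $j$ be the largest index with $n_j\le t^{1-\delta}$. For large $t$ we have $W_j\ge t^{1/2+a/2}$. By independence in disjoint time intervals, the box $[-W_j,2W_j]\times[0,t]$ has a left-right crossing with probability at least
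$$1-(1-c_0)^{\lfloor t^\delta\rfloor}.$$
By Harris' inequality, the same bound holds conditionally on $\xi_t^{\{0\}}\ne\emptyset$. On both events, a surviving path from the origin either leaves the box or meets the crossing. In either case the infection reaches distance $W_j$. This completes the proof, with $\varepsilon=\min\{a,1\}/2$. □

## 6. Proof of Theorem 3.2

For each fixed $L$ the claims follow from the Perron–Frobenius theorem, so we may assume that $L$ is large. Let $j$ be the largest index with $4W_j\le L$. Set
$$w=W_j,\qquad n=n_j,\qquad k=\lceil L/w\rceil+1,\qquad N=2kn.$$
By (2), $k\le C$. By Theorem 3.1, $n\le CL^{2/(1+2\varepsilon)}\le CL^{2-\varepsilon}$.

If $\Lambda$ is a path, identify it with $\{0,\dots,L-1\}$. If it is a cycle, lift its marks periodically to $\mathbb Z$. The marks in a box of width at most $3w$ then have their usual law, and Harris' inequality and planarity remain valid. So Lemma 5.1 i) and iii) hold for the lifted marks as well.

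### 6.1. The Lifetime

If $[-w,(k+1)w]\times[0,n]$ is blocked, then the process on $\Lambda$ is extinct at time $n$. Hence $P_\Lambda(\tau>n)\le1-c$. By monotonicity and the Markov property,
$$1/\theta=E_\nu\tau\le E_\Lambda\tau\le Cn.$$
On the other hand, $P_\Lambda(\tau>in)\ge V(w,in)\ge c_0^{3i}$ for all $i\ge1$, so $\theta\le C/n$. This proves the claims about the lifetime. It also shows that $c\le\theta N\le C$.

### 6.2. Conditional Mixing

**Lemma 6.1.** *There is an increasing event $\mathcal H$, determined by the marks in $\Lambda\times[0,N]$, with $\beta:=P(\mathcal H)\ge c$ and the following property. On $\mathcal H$, the start of any open path spanning $[0,N]$ is connected to the end of any other.*

*Proof of Lemma 6.1:* If $\Lambda$ is a path, require both horizontal crossings of $\Lambda\times[0,N]$, and use (S) and Lemma 5.1.

If $\Lambda$ is a cycle, work with the lifted marks. Require a vertical crossing $\pi_0$ of $[0,w]\times[0,N]$. Require also a left-right crossing of $[0,L+w]$ in each half of $[0,N]$. By Lemma 5.1, this event has probability at least $c$.

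Lift a spanning path $\pi$ so that it starts between $\pi_0$ and $\pi_0+L$. During the first half, either $\pi$ meets one of these two paths or it stays strictly between them. In the latter case, the horizontal crossing meets $\pi_0$, $\pi$ and $\pi_0+L$ in this order. In both cases the start of $\pi$ is connected, on the cycle, to $(\pi_0(N/2),N/2)$. The same argument in the second half connects this point to the end of every spanning path. □

We now establish a minorization of the type studied in [6]. Put $v(A)=P_A(\tau>N)$. By time reversal, $v(B)$ is also the probability that $\Lambda\to B\times\{N\}$. So Lemma 6.1 and Harris' inequality give
$$P(\xi_N^A\cap B\ne\emptyset)\ge\beta\,v(A)\,P(\xi_N^\Lambda\cap B\ne\emptyset). \tag{7}$$

Let $\mathcal H'$ be the translate of $\mathcal H$ to $[N,2N]$, and condition on the marks in this time interval. Let $B$ be the set of sites at time $N$ that are connected to time $2N$. Let $B'$ be the set of all their descendants at time $2N$. On $\mathcal H'$, for every $A$, we have $\xi_{2N}^A=B'$ if $\xi_N^A$ meets $B$, and $\xi_{2N}^A=\emptyset$ otherwise. Therefore (7) yields, for nonempty $A$ and $D$,
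$$P_{2N}(A,D)\ge\beta\,v(A)\,\sigma(D),\qquad\sigma(D):=P(\mathcal H',\ \xi_{2N}^\Lambda=D). \tag{8}$$

Since $h$ is increasing, Harris' inequality gives $\sigma(h)\ge\beta e^{-2\theta N}$. Together with (8) and the identity $h=e^{\theta t}P_th$, this gives
$$\beta^2v\le h\le e^{\theta N}v. \tag{9}$$
In particular, $\nu(h)\ge\beta^2e^{-\theta N}\ge c$.

Consider the Markov semigroup
$$\widetilde P_t(A,D)=e^{\theta t}P_t(A,D)\,h(D)/h(A),$$
whose invariant law is $\nu(D)h(D)/\nu(h)$. By (8) and (9),
$$\widetilde P_{2N}(A,D)\ge\beta e^{\theta N}\sigma(D)h(D).$$
The right side does not depend on $A$, and its total mass is at least $\beta^2e^{-\theta N}\ge c$. By Doeblin's argument, $\widetilde P_t$ is within $Ce^{-c\theta t}$ of equilibrium in total variation. Its non-principal eigenvalues are $e^{-(\theta'-\theta)t}$, so $\operatorname{Re}\theta'\ge(1+c)\theta$.

If $|f|\le1$, then $e^{\theta N}P_Nf/h$ is bounded by a constant, by (9). Applying $\widetilde P_{t-N}$ to this function gives
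$$\left|\frac{e^{\theta t}P_tf(A)}{h(A)}-\frac{\nu(f)}{\nu(h)}\right|\le Ce^{-c\theta t},\qquad t\ge N. \tag{10}$$
Divide this estimate by the one for $f=1$, and use $1/\nu(h)\ge1$. This proves the total variation bound when $\theta t$ exceeds a constant. For smaller $t$ the bound is trivial. □

## 7. Proof of Theorem 4.1

The bounds on the cost of a tour follow from Theorem 3.2, because $E_A\tau\le E_\Lambda\tau$ and the total jump rate is at most $(1+2\lambda_c)L$.

### 7.1. The Mean Dynamics

Let $X$ be $\theta$ times the occupation measure of a tour. The factor $\theta$ does not affect $\mu_n$. Put $R=\theta\int_0^\infty P_t\,dt$, so that $E_AX(f)=Rf(A)$, $Rh=h$ and $\nu R=\nu$. By Theorem 3.2, $R1\le C$. The Markov property gives $E_A[X(g)^2]=2R(g\,Rg)(A)$. Hence
$$E_A[X(1)^2]\le C,\qquad E_A[X(h)^2]\le2h(A). \tag{11}$$

After centering and rescaling $f$, we may assume that $\nu(f)=0$. Then (10) gives $\|e^{\theta t}P_tf\|_\infty\le Ce^{-c\theta t}$ for all $t\ge0$.

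Let $\zeta$ be the sum of a Poisson($t$) number of independent exponential variables with rate $\theta$. Then $e^{t(R-I)}=E[e^{\theta\zeta}P_\zeta]$ and $Ee^{-c\theta\zeta}=e^{-ct/(1+c)}$. So there is a constant $\delta\in(0,1/4]$ with
$$\|e^{tR}f\|_\infty\le Ce^{(1-\delta)t}. \tag{12}$$

### 7.2. Embedding in Continuous Time

We use the embedding of [2]. Let $\Gamma_0$ be the measure $X$ produced by tour 0. At rate $\Gamma_t(1)$, run a tour from $\Gamma_t/\Gamma_t(1)$ and add its measure $X$ to $\Gamma_t$. If $s_n$ is the $n$-th jump time, then $\mu_n=\Gamma_{s_n}/\Gamma_{s_n}(1)$.

The jump rate is linear and the jumps satisfy (11). Hence the process does not explode and has finite second moments. By (12), applied to a multiple of $1-h/\nu(h)$, we have $E\Gamma_t(1)\le Ce^t$.

*The numerator.* The process $s\mapsto\Gamma_s(e^{(t-s)R}f)$ is a martingale on $[0,t]$. By (11) and (12),
$$E[\Gamma_t(f)^2]\le Ce^{2(1-\delta)t}+C\int_0^te^se^{2(1-\delta)(t-s)}\,ds\le Ce^{2(1-\delta)t}.$$
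The same bound holds for $Rf$. The process $\Gamma_t(f)-\int_0^t\Gamma_s(Rf)\,ds$ is a martingale with second moment at most $Ce^t$. So Doob's inequality gives, for each integer $i\ge0$,
$$E\sup_{i\le t\le i+1}\Gamma_t(f)^2\le Ce^{2(1-\delta)i}.$$
Summing over $i$ with weights $e^{-(2-\delta)i}$, we find that
$$\Xi_1:=\sup_te^{-(1-\delta/2)t}|\Gamma_t(f)|\quad\text{satisfies}\quad E\Xi_1^2\le C. \tag{13}$$

*The number of tours.* The expected number of jumps by time $t$ is at most $Ce^t$. Summing over unit intervals again, we find that
$$\Xi_2:=\sup_{n\ge1}ne^{-2s_n}\quad\text{satisfies}\quad E\Xi_2\le C. \tag{14}$$

*The denominator.* Put $Z_t=\Gamma_t(h)\le\Gamma_t(1)$ and $\Xi_3=\inf_te^{-t}Z_t$. We claim that
$$P(\Xi_3<x)\to0\quad\text{as }x\downarrow0,\text{ uniformly in }\Lambda. \tag{15}$$

First consider $Z_0$. Tour 0 starts from $\Lambda$, and $h\le h(\Lambda)=1$. So the variable $x-\theta\int_0^{x/\theta}h(\xi_t^\Lambda)\,dt$ is nonnegative, with mean $x-1+e^{-x}\le x^2/2$. Markov's inequality gives $P(Z_0<x/2)\le x$.

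Next, $Z_t$ is nondecreasing. By (11), $Z_t-Z_0-\int_0^tZ_s\,ds$ is a martingale whose predictable quadratic variation is at most $2\int_0^tZ_s\,ds$. Let $T_y=\inf\{t:Z_t\ge y\}$. Chebyshev's inequality for the martingale stopped at $T_y$ gives
$$P(T_y>t\mid\Gamma_0)\le\frac{2yt}{(tZ_0-y)^2}\qquad\text{when }tZ_0>y.$$

Finally, after time $T_y$ the process $e^{-(t-T_y)}Z_t$ is a martingale with conditional variance at most $2Z_{T_y}$. By the maximal inequality, it stays above $Z_{T_y}/2$ with probability at least $1-8/y$. On this event $\Xi_3\ge e^{-T_y}Z_0/2$. Taking first $x$ small and $y$ large, and then $t$ large, proves (15).

### 7.3. Conclusion

For every $n\ge1$,
$$|\mu_n(f)|\le\frac{\Xi_1}{\Xi_3}\,e^{-\delta s_n/2}\le\frac{\Xi_1\,\Xi_2^{\delta/4}}{\Xi_3}\,n^{-\delta/4}.$$
By (13), (14) and (15), the random prefactor is bounded in probability, uniformly in $\Lambda$ and $f$. This proves the theorem with $\rho=\delta/4$. □
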